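# The Maximum Capacity of a Line Plan Is Hard to Approximate Within $\sqrt m/(\log m)^\varepsilon$ Under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Path Constrained Network Flow* (PCN) problem asks how much can be routed along a given pool of lines. With $m$ arcs of unit capacity it is a set packing problem, and a greedy algorithm achieves the ratio $O(\sqrt m)$. We show that, under the Satisfiability Hypothesis (SH), no polynomial-time algorithm achieves $\sqrt m/(\log m)^\varepsilon$ for any $\varepsilon>0$. If **NP** has no randomized quasi-polynomial algorithms, we exclude $\sqrt m/2^{(\log m)^\varepsilon}$, where the exponent known before was $3/4+\varepsilon$. Under SH we obtain equally tight bounds for every fixed minimum capacity and, in terms of the number of nodes, for several graph classes.

## 1. Introduction

**Motivation.** An operator who has fixed a pool of possible lines will want to know the largest total frequency that the tracks can carry. Puhl and Stiller [17] showed that this quantity is hard to approximate. Yet a very simple rule has a guarantee: if all $m$ arcs have unit capacity, then repeatedly choosing a shortest line that still fits comes within a factor $O(\sqrt m)$ of the optimum [9].

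The known lower bounds leave room for algorithms that beat this rule by more than every power of $\log m$. We show that, under a standard hypothesis on 3SAT, not even a factor $(\log m)^\varepsilon$ can be gained in polynomial time.

**Related Work.** The PCN problem is Problem ND34 of Garey and Johnson [8]. The main theorem of Puhl and Stiller [17, Theorem 2.4] gives L-reductions in both directions between its single-source, single-sink, unit-capacity version and MAX CLIQUE. Their network has one line per vertex and $m=O(|\mathcal P|^2)$ arcs, where $\mathcal P$ is the pool. They deduce that the ratio $|\mathcal P|^\varepsilon$ is **NP**-hard for some $\varepsilon>0$.

Stronger results on MAX CLIQUE transfer along this reduction. Those of Håstad [10] and Zuckerman [21] exclude $m^{1/2-\varepsilon}$ unless $\mathbf P=\mathbf{NP}$. Khot and Ponnuswami [12] assume that **NP** has no randomized quasi-polynomial algorithms, and their result excludes
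$$\sqrt m\,/\,2^{(\log m)^{3/4+\varepsilon}}.$$
This is the strongest bound in the literature that we know of for the PCN problem or for set packing on $m$ elements; see [14] for a recent account of MAX CLIQUE. The route has a limit. By Feige's algorithm [6], no hardness factor for MAX CLIQUE, combined with $m=O(|\mathcal P|^2)$, can give more than $\sqrt m/(\log m)^{3-o(1)}$.

If all capacities are at least a fixed integer $B$, rounding the linear relaxation achieves $O(m^{1/(B+1)})$; see Srinivasan [18]. Chekuri and Khanna [3] exclude $m^{1/(B+1)-\varepsilon}$ unless $\mathbf{NP}=\mathbf{ZPP}$. For sets of constant size $k$, Hazan, Safra and Schwartz [11] prove hardness $\Omega(k/\log k)$. Lee, Svensson and Thiery [13] improve this to $\Omega(k)$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$.

**Definition of the PCN Problem.** We use the notation of [17].

**Definition 1.1.** An instance of the *$(s,t)$-PCN problem* consists of a directed graph $G=(V,A)$, positive integer capacities $c(a)$, and an explicitly listed pool $\mathcal P$ of simple directed $(s,t)$-paths, called *lines*. The task is to maximize $\sum_{p\in\mathcal P}y(p)$ over all $y:\mathcal P\to\mathbb N_0$ with $\sum_{p\ni a}y(p)\le c(a)$ for all $a\in A$. In the *$(s,t)$-PCN$_1$ problem* all capacities are $1$.

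We write $m=|A|$. An algorithm has *ratio* $\rho$ if it returns a solution of value at least $\mathrm{OPT}/\rho$. Ratios that depend on the size of the network are required only for sufficiently large networks. A *chain graph* is a sequence of nodes in which each node is joined to the next by a bundle of parallel arcs. A graph is *simple* if it has no loops or parallel arcs; opposite arcs are allowed. Logarithms are binary. The *size* $n$ of a 3SAT formula is its number of variables plus its number of clauses.

**Definition 1.2.** The *Satisfiability Hypothesis* (SH) states that there is no $\gamma>0$ for which 3SAT can be solved in time $2^{O(n^{1-\gamma})}$.

SH is due to Stearns and Hunt [19]; for this formulation see [15, Lemma 2.1]. It is weaker than the Exponential Time Hypothesis. The algorithms announced in 2026 as refutations of the latter are consistent with SH [15].

**Results and Techniques.** Under SH we exclude the ratio $\sqrt m/(\log m)^\varepsilon$ for the $(s,t)$-PCN$_1$ problem on chain graphs, for every $\varepsilon>0$. Under the assumption of Khot and Ponnuswami we exclude $\sqrt m/2^{(\log m)^\varepsilon}$. Both bounds hold for set packing, with the arcs as elements. We do not improve the known bounds in terms of $|\mathcal P|$.

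Under SH, and again up to an arbitrarily small power of the logarithm, we determine the best polynomial-time ratio in further cases. For a fixed minimum capacity $B$ it is $m^{1/(B+1)}$. On simple graphs with unit capacities it is $|V|$ in general, $|V|^{2/3}$ for acyclic graphs, and $|V|^{1/2}$ for planar graphs and for each fixed treewidth bound of at least two. On grids with arbitrary capacities it is $|V|^{1/2}$.

The reduction starts from small sets of clauses, called views, such that any sufficiently large group of them covers most of the formula. This idea comes from Feige et al. [7] and Zuckerman [20], and it is used with similar parameters by Chalermsook et al. [1]. Lines encode assignments to views, and inconsistent lines must share an arc.

The difficulty is to enforce this with few arcs, since two views share many variables. We use the affine plane gadget of Lee, Svensson and Thiery [13]. A plane over $\mathbb F_q$ compares about $\log q$ bits at once. It has $q^2$ points, however, so it is economical only if about $q$ lines of a solution use it. Our new step is to let each line carry *two* views, out of about $q$. Then about $q$ lines of the intended solution need the same comparison, and they can share a plane.

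**Structure of this Paper.** Section 2 contains the reduction and the bounds in terms of arcs. Section 3 treats special graph classes. Section 4 gives the matching algorithms and a lower bound on their running time.

## 2. Inapproximability of the PCN Problem

In this section we prove the main theorem and extend it to larger capacities.

**Theorem 2.1.** *In each of the following cases, no polynomial-time algorithm approximates the $(s,t)$-PCN$_1$ problem on chain graphs within $\sqrt m/g(m)$.*

1. *SH holds, and $g(m)=(\log m)^\varepsilon$ for any fixed $\varepsilon>0$.*
2. *For some $\alpha>0$, 3SAT has no algorithm with running time $2^{O(n/\log^\alpha n)}$, and $g(m)=(\log\log m)^C$ for a suitable constant $C=C(\alpha)$.*
3. *For some $0<\gamma<1$, 3SAT has no randomized algorithm with running time $2^{O(n^\gamma)}$, and $g(m)=(\log m)^C$ for any fixed $C>2(1-\gamma)/\gamma$.*
4. *$\mathbf{NP}\not\subseteq\mathbf{BPTIME}(2^{(\log n)^{O(1)}})$, and $g(m)=2^{(\log m)^\varepsilon}$ for any fixed $0<\varepsilon<1$.*

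*In cases (3) and (4) this remains true for randomized algorithms and for pools of size $m^{O(1)}$.*

We call $g$ *admissible* if it occurs in one of these cases and the assumption of that case holds. Assumptions as in case (2) are discussed in [15, Section 1.2], where they are reported to fail for $\alpha<1/2$ and to be open otherwise. In cases (1) and (2) our reduction is deterministic, and its pool may be superpolynomial in $m$.

The only deep result we use is the nearly linear PCP theorem of Dinur [5]; see also [15, Section 5]. The bound on occurrences comes from the linear-size reduction of Papadimitriou and Yannakakis [16].

**Theorem 2.2 ([5, 16]).** *There are constants $\alpha_0,\delta_0,\Delta>0$ and a polynomial-time map from 3SAT formulas of size $n$ to 3SAT formulas $\varphi$ with $M_0=O(n\log^{\alpha_0}n)$ clauses, in which each variable occurs at most $\Delta$ times, with the following properties. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\delta_0M_0$ clauses of $\varphi$.*

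By taking disjoint copies we may assume $M_0\ge n$. We may also assume that $\delta_0\le1$ is rational. Let $Q$ be a power of two with $2\le Q\le M_0$, to be chosen later, and set
$$L=\lceil M_0/Q\rceil,\qquad M=LQ,\qquad \delta=\delta_0/2,\qquad r=\lceil 4Q/\delta\rceil .$$
Add clauses on fresh variables until there are $M$ clauses. Since $M<2M_0$, in the unsatisfiable case every assignment violates more than $\delta M$ of them.

Arrange the clauses in $L$ rows of $Q$ cells each. A *view* consists of one cell from each row. A list of views is *covering* if any $r$ of its members together contain at least $(1-\delta)M$ cells.

**Lemma 2.3.**

(a) *For $\lambda=\lfloor\delta^2L/(12Q)\rfloor$, a covering list of $2^\lambda$ views can be computed in time $Q^{O(L)}$.*

(b) *For $\lambda=\lfloor\delta L/2\rfloor$, a list of $2^\lambda$ independent uniformly random views is covering with probability at least $1-2^{-M}$.*

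*Proof.* (a) Call two views close if they share more than $(1+\delta/2)L/Q$ cells. Every view is close to itself. By the Chernoff bound, the fraction of all views that are close to a given one is at most $e^{-\delta^2L/(12Q)}\le2^{-\lambda}$. One scan of all $Q^L$ views therefore finds $2^\lambda$ views, no two of which are close.

Take $r$ of them, and let $\mu_z$ be the number that contain the cell $z$. Then $\sum_z\mu_z=rL$ and $\sum_z\mu_z^2\le rL+r^2(1+\delta/2)L/Q$. By the Cauchy–Schwarz inequality, the number of covered cells is at least
$$\frac{(rL)^2}{rL+r^2(1+\delta/2)L/Q}=\frac{M}{Q/r+1+\delta/2}\ge(1-\delta)M .$$

(b) Let $U$ be a set of more than $\delta M$ cells, of which $u_k$ lie in row $k$. A random view misses $U$ with probability $\prod_k(1-u_k/Q)\le e^{-\delta L}$. Hence the probability that some $r$ views all miss some such set is at most
$$2^M\,2^{\lambda r}\,e^{-\delta Lr}\le2^{M-\delta Lr/2}\le2^{-M}.\qquad\square$$

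From now on we have a list of $2^\lambda$ views from (a) or (b), and we assume $\lambda\ge2$. By Bertrand's postulate there is a prime $q$ with $2^\lambda<q<2^{\lambda+1}$. Put
$$d=(q-1)/2,\qquad h=\lceil3L/\lambda\rceil .$$
Then $q/3\le d<2^\lambda$. We have $h=O(Q)$ in case (a) and $h=O(1)$ in case (b).

We describe the lines first as words of equal length. Two words *collide* if they have the same letter at some position. A *packing* is a set of words no two of which collide. The next lemma is the core of the reduction.

**Lemma 2.4.** *In time $2^{O(L)}M^{O(1)}$ one can construct at most $d^22^{6L}$ words with $2hq^2$ positions and letters from $\mathbb F_q^2$, divided into $d^2$ groups, with the following properties.*

1. *There is a position at which, within each group, all words have the same letter.*
2. *If $\varphi$ is satisfiable, there is a packing with one word from each group.*
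3. *If $\varphi$ is unsatisfiable and the list of views is covering, every packing has fewer than $r^2$ words.*

*Proof.* Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Keep $d$ views and index them by $1,\dots,d$. Let $X_i$ be the set of variables in the clauses of view $i$, so that $|X_i|\le3L$. For all other $i\in\mathbb F_q$ put $X_i=\emptyset$. A *local assignment* of view $i$ is an assignment to $X_i$ that satisfies the clauses of this view.

An assignment $\tau$ to a set of at most $3L$ variables is encoded as follows. List its values in a fixed order of the variables, pad with zeros to $h\lambda$ bits, and cut the result into $h$ blocks of $\lambda$ bits. Read the $\ell$-th block as an integer and add $1$. This gives a nonzero element $E_\ell(\tau)\in\mathbb F_q$. Different assignments to the same set differ in some $E_\ell$.

The groups are the pairs $(i_1,i_2)\in\{1,\dots,d\}^2$. Such a group contains one word for each pair $(\sigma_1,\sigma_2)$ of local assignments of the views $i_1$ and $i_2$. The positions are the tuples
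$$(e,\ell,u,x)\in\{1,2\}\times\{1,\dots,h\}\times\mathbb F_q\times\mathbb F_q .$$
To define the letter at such a position, put $i=i_e$, $j=i_{3-e}$ and $i'=u-i\in\mathbb F_q$. Let
$$a=E_\ell\bigl(\sigma_e|_{X_i\cap X_{i'}}\bigr),\qquad b=\begin{cases}\phantom{-}j&\text{if } i\le i',\\-j&\text{if } i>i'.\end{cases}$$
The letter is
$$(\,i\,i',\ ax+b\,)\in\mathbb F_q^2.\tag{$*$}$$
The sum $u$ and the product $ii'$ determine the unordered pair $\{i,i'\}$, as the roots of a quadratic polynomial. Thus the first coordinate selects a plane belonging to this pair, and the second traces an affine line in that plane as $x$ varies.

At a position with $x=0$ the letter depends only on the group. This proves (1).

For (2), fix a satisfying assignment and take from each group the word given by its restrictions. Suppose that two of these words have the same letter at $(e,\ell,u,x)$. Mark the quantities of the second word by a tilde. The first coordinate gives $\{i,i'\}=\{\tilde i,\tilde i'\}$. Both slopes therefore encode the same assignment to the same set, and $a=\tilde a$. The second coordinate now gives $b=\tilde b$.

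If $\tilde i\ne i$, then $(\tilde i,\tilde i')=(i',i)$, so $b$ and $\tilde b$ are defined with opposite signs. This yields $j+\tilde j=0$ in $\mathbb F_q$, which is impossible because $2\le j+\tilde j\le q-1$. Hence $\tilde i=i$, the signs agree, and $\tilde j=j$. The two words belong to the same group and so are the same word.

For (3), consider two words and an index $e\in\{1,2\}$. Let $i$ and $\tilde i$ be their $e$-th views, and suppose that their local assignments $\sigma_e$ and $\tilde\sigma_e$ disagree on $X_i\cap X_{\tilde i}$. Take $u=i+\tilde i$. At all positions with this $e$ and this $u$, both letters have first coordinate $i\tilde i$. For some $\ell$ the slopes $a$ and $\tilde a$ differ. Then $ax+b=\tilde ax+\tilde b$ has a solution $x$, and the words collide.

Thus, for each $e$, the assignments $\sigma_e$ of the words in a packing agree pairwise. They extend to one assignment that satisfies all of the corresponding views. If $i_e$ took $r$ different values, this assignment would satisfy at least $(1-\delta)M$ clauses, which is impossible. So each of $i_1$ and $i_2$ takes fewer than $r$ values. By (1), a packing contains at most one word of each group. This proves (3). $\square$

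We will realize these words in several kinds of networks. The choice of parameters is the same each time, so we make it once.

**Lemma 2.5.** *Let $\kappa>0$ be a constant. Suppose that the words can be turned, in time $2^{O(L)}$, into an $(s,t)$-PCN instance of a given class, with one line per word. Let $N$ denote either its number of arcs or its number of nodes. Suppose that*

- *$N\ge q$ and $N^\kappa=O(hq^2)$;*
- *the optimum is at least $d^2$ in the situation of Lemma 2.4 (2), and $O(r^2)$ in the situation of Lemma 2.4 (3).*

*Then, for admissible $g$, no polynomial-time algorithm has ratio $N^\kappa/g(N)$ on this class. In cases (3) and (4) of Theorem 2.1 this includes randomized algorithms and pools of size $N^{O(1)}$.*

*Proof.* If $\varphi$ is satisfiable, such an algorithm returns a solution of value at least
$$d^2g(N)/N^\kappa=\Omega\bigl(g(2^\lambda)/h\bigr).$$
If $\varphi$ is unsatisfiable and the views are covering, the value is $O(r^2)$. So the algorithm decides satisfiability for all large $n$, provided that
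$$g(2^\lambda)/(hr^2)\to\infty.\tag{$**$}$$
Recall that $M=\Theta(M_0)$ and $n\le M=O(n\log^{\alpha_0}n)$.

In the first two cases we use Lemma 2.3 (a). Then $\lambda=\Theta(M/Q^2)$ and $hr^2=O(Q^3)$. The total running time is $2^{O(L\log Q)}n^{O(1)}$.

*Case (1).* We may assume $\varepsilon\le1$. Take $Q=\Theta(M_0^{\varepsilon/8})$. Then $g(2^\lambda)=\lambda^\varepsilon=\Omega(M^{3\varepsilon/4})$ and $hr^2=O(M^{3\varepsilon/8})$, so $(**)$ holds. The running time is $2^{O(n^{1-\varepsilon/9})}$, contrary to SH.

*Case (2).* Take $Q=\Theta((\log M_0)^{\alpha+\alpha_0+1})$ and $C=3(\alpha+\alpha_0+1)+1$. Then $g(2^\lambda)=\Omega(\log^CM)$ and $hr^2=O(\log^{C-1}M)$, so $(**)$ holds. The running time is $2^{O(n/\log^\alpha n)}$.

In the other two cases we use Lemma 2.3 (b). Then $\lambda=\Theta(L)$ and $hr^2=O(Q^2)$. The running time is $2^{O(L)}n^{O(1)}$, and the views fail to be covering with probability at most $2^{-M}$. The pool has at most $d^22^{6L}=q^{O(1)}\le N^{O(1)}$ lines.

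*Case (3).* Choose $0<\gamma'<\gamma$ with $C\gamma'>2(1-\gamma')$, and take $Q=\Theta(M_0^{1-\gamma'})$. Then $g(2^\lambda)=\Omega(M^{C\gamma'})$ and $hr^2=O(M^{2(1-\gamma')})$, so $(**)$ holds. The running time is $2^{O(n^\gamma)}$.

*Case (4).* Take $Q=\Theta(M_0/(\log M_0)^{2/\varepsilon})$. Then $g(2^\lambda)=2^{\Omega(\log^2M)}$ and $hr^2=O(M^2)$, so $(**)$ holds. The running time is quasi-polynomial.

In each case we have contradicted the assumption. $\square$

*Proof of Theorem 2.1.* Take a chain graph with one bundle for each position and, in each bundle, one arc for each letter. Every word spells a path from the first node $s$ to the last node $t$. Two paths share an arc exactly when their words collide. Since $m=2hq^4$, Lemma 2.5 applies with $N=m$ and $\kappa=1/2$. $\square$

For larger capacities we let further lines fill up each arc, adapting the idea of Chekuri and Khanna [3].

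**Theorem 2.6.** *Let $B\ge2$ be a fixed integer and let $g$ be admissible. No polynomial-time algorithm approximates the $(s,t)$-PCN problem within $m^{1/(B+1)}/g(m)$ on chain graphs whose capacities are all at least $B$.*

*Proof.* For large $n$ we have $d^2\ge B$. Create one bundle for every triple $(P,w,\Gamma)$, where $P$ is a position, $w$ is a letter, and $\Gamma$ is a set of $B-1$ groups. The bundle consists of a narrow arc of capacity $B$ and a wide arc of capacity $d^2$. The line of a word takes the narrow arc if the word has the letter $w$ at $P$ or its group lies in $\Gamma$. Otherwise it takes the wide arc. Thus
$$m=4hq^4\binom{d^2}{B-1}\le4hq^{2B+2}.$$

The packing of Lemma 2.4 (2) loads every narrow arc with at most $1+(B-1)$ lines. So it is a feasible solution of value $d^2$.

Now consider any feasible solution in the situation of Lemma 2.4 (3). By Lemma 2.4 (1), all lines of a group share a narrow arc, so their total frequency is at most $B$. If the solution uses at most $B$ groups, its value is at most $B^2$.

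Suppose that it uses at least $B+1$ groups, and that two of its lines, counted with multiplicity, have the letter $w$ at position $P$. Let $\Gamma$ consist of $B-1$ used groups that contain neither of these lines. The narrow arc of $(P,w,\Gamma)$ then carries at least $B+1$ units, a contradiction. Hence the solution is a packing with all frequencies equal to one, and its value is less than $r^2$.

Lemma 2.5 applies with $N=m$ and $\kappa=1/(B+1)$. $\square$

## 3. Planar, Acyclic and General Graphs

Puhl and Stiller extend their reduction to planar graphs, graphs of bounded treewidth and grids [17, Section 3]. We now measure the ratio by the number of nodes, and find that its exponent depends on the graph class. Throughout this section $g$ is admissible. In particular, under SH we may take $g(|V|)=(\log|V|)^\varepsilon$.

**Theorem 3.1.** *No polynomial-time algorithm approximates the $(s,t)$-PCN$_1$ problem within $|V|^{1/2}/g(|V|)$ on simple planar graphs of treewidth two. The same holds for the $(s,t)$-PCN problem on square grids with arbitrary capacities.*

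*Proof.* Subdivide every arc of the chain graph from the proof of Theorem 2.1. The result is simple and planar, has treewidth two, and has $O(hq^4)$ nodes. The feasible solutions are unchanged.

For grids, take a square grid of side $2hq^2+1$, with both orientations of every edge. Number the positions from $1$ to $2hq^2$ and the columns from $0$ to $2hq^2$. Identify the letters with the first $q^2$ rows. Horizontal arcs have capacity $1$, and vertical arcs have capacity $d^2$. Let $s$ and $t$ be the top nodes of the first and the last column.

For $k=1,2,\dots$, the line of a word moves within column $k-1$ to the row of its $k$-th letter and then takes one step to the right. In the last column it moves to $t$. This path is simple. Because of the horizontal arcs, every feasible solution is a packing. Conversely, every packing has at most $d^2$ words and is feasible.

In both constructions Lemma 2.5 applies with $N=|V|$ and $\kappa=1/2$. $\square$

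Without planarity we can save nodes by using the form $(*)$ of the letters. Their first coordinate does not depend on $x$.

**Theorem 3.2.** *No polynomial-time algorithm approximates the $(s,t)$-PCN$_1$ problem within $|V|^{2/3}/g(|V|)$ on simple acyclic graphs.*

*Proof.* Order the positions so that the $q$ positions with the same $(e,\ell,u)$ are consecutive, and call them a *run*. There are $2hq$ runs.

We build a layered graph. Each position contributes two consecutive layers, both copies of $\mathbb F_q$. Before each run and after the last run, insert a layer with one node for each group. Put $s$ in front and $t$ at the end, and join each layer completely to the next. Then
$$|V|=4hq^3+(2hq+1)d^2+2=O(hq^3).$$

The line of a word visits its own group in every group layer. For a position with letter $(\pi,z)$, it visits $\pi$ in the first layer and $z$ in the second. Hence colliding words share an arc.

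Conversely, suppose that two lines share an arc. If the arc is incident with a group node, the words collide by Lemma 2.4 (1). Otherwise the arc joins the two layers of one position, or it joins the second layer of a position to the first layer of the next position in the same run. Since $\pi$ is constant along a run, the arc determines the letter at that position in both cases. Again the words collide.

Lemma 2.5 applies with $N=|V|$ and $\kappa=2/3$. $\square$

If cycles are allowed, different positions can use the same nodes.

**Theorem 3.3.** *No polynomial-time algorithm approximates the $(s,t)$-PCN$_1$ problem within $|V|/g(|V|)$ on simple graphs.*

*Proof.* Start from the subdivided chain graph. Each subdivision node belongs to a position $(e,\ell,u,x)$ and a letter. Identify all subdivision nodes that have the same $e$, the same $\ell$ and the same letter. The resulting graph has $4hq^2+1$ nodes.

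Every arc has exactly one end in the original chain. The arcs entering a chain node still have distinct tails, and those leaving it still have distinct heads. So the graph is simple. No arcs have been identified, so the feasible solutions are unchanged.

It remains to check that the lines are simple paths. Fix a word and a pair $(e,\ell)$. Since $i\ne0$, the first coordinate $i(u-i)$ in $(*)$ determines $u$. Since $a\ne0$, the second coordinate then determines $x$. Thus the word does not repeat a letter among these positions, and its line does not repeat a node.

Lemma 2.5 applies with $N=|V|$ and $\kappa=1$. $\square$

## 4. Matching Algorithms

We now show that the preceding bounds are tight up to the factor $g$ and a constant. For Theorem 2.6 and for grids, where $m\le4|V|$, this follows from the rounding bound in [18]. For unit capacities we use the greedy argument of Halldórsson, Kratochvíl and Telle [9].

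Assume that the pool is nonempty, and fix a threshold $\theta$. Call a line *short* if it has at most $\theta$ arcs, and *long* otherwise. Choose a maximal set of arc-disjoint short lines, and extend it to a maximal arc-disjoint set $Y$. Every short line shares an arc with a short line of $Y$. Hence an optimal solution has at most $\theta|Y|$ short lines.

**Proposition 4.1.** *For every integer $k\ge1$, the $(s,t)$-PCN$_1$ problem can be approximated within $\max\{1,2\sqrt m/k\}$ in time $|\mathcal P|^{O(k^2)}$ times a polynomial in the input size.*

*Proof.* Compute $Y$ for $\theta=\sqrt m/k$, inspect all sets of at most $k^2$ lines, and return the best solution found. If the optimum is at most $k^2$, the result is optimal. Otherwise its value $z$ is at least $\max\{|Y|,k^2\}$. An optimal solution has at most $\theta z$ short lines and at most $m/\theta=\theta k^2\le\theta z$ long lines. $\square$

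So every constant factor can be gained over $\sqrt m$ in polynomial time, and every power of $\log m$ in quasi-polynomial time. In particular, an **NP**-hardness proof for the ratio in Theorem 2.1 (1) would put **NP** in quasi-polynomial time. This explains why we assume more than $\mathbf P\ne\mathbf{NP}$.

The count for acyclic graphs in the next proof is of a kind familiar from edge-disjoint paths [4].

**Proposition 4.2.** *On simple graphs, the $(s,t)$-PCN$_1$ problem can be approximated in polynomial time within $|V|$. The ratio improves to $5|V|^{2/3}$ on acyclic graphs, and to $O(|V|^{1/2})$ on planar graphs and graphs of bounded treewidth.*

*Proof.* Fewer than $|V|$ arcs leave $s$, so a single line achieves the first ratio. Planar graphs and graphs of bounded treewidth have $m=O(|V|)$, and Proposition 4.1 applies.

In an acyclic graph, number the nodes topologically and take $\theta=|V|^{2/3}$. The *span* of an arc is the difference between the numbers of its ends. The spans along a line sum to less than $|V|$. So a long line has more than $\theta/2$ arcs of span at most $2|V|^{1/3}$. The graph has at most $2|V|^{4/3}$ such arcs. An optimal solution therefore has at most $4\theta$ long lines, and its value is at most $5\theta|Y|$. $\square$

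For $0<\beta<1/2$, Proposition 4.1 achieves the ratio $m^\beta$ in time $|\mathcal P|^{O(m^{1-2\beta})}$, up to a polynomial factor. Under the randomized form of SH, the exponent $1-2\beta$ is optimal. Chalermsook, Laekhanukit and Nanongkai [2] prove a trade-off of this kind for independent sets.

**Theorem 4.3.** *Assume that SH holds also for randomized algorithms. Let $0<\beta<1/2$ and $0<\varepsilon<1-2\beta$. No algorithm approximates the $(s,t)$-PCN$_1$ problem within $m^\beta$ in time $2^{O(m^{1-2\beta-\varepsilon})}$ times a polynomial in the input size.*

*Proof.* Choose $\eta>\beta/(1-2\beta)$ so close to this value that
$$(1+2\eta)(1-2\beta-\varepsilon)<1,$$
and let $\rho=\lceil M^\eta\rceil$. Take $Q=\Theta(M_0/\log M_0)$, with a constant small enough that Lemma 2.3 (b) supplies at least $\rho r$ random views. Keep $\rho r$ of them. Note that $L=O(\log M)$.

Let $d_\xi$ be the number of views that contain the variable $\xi$. It is binomially distributed with mean at most $\rho r\Delta/Q=O(\rho)$. By Markov's inequality, $\sum_\xi d_\xi^2=O(M\rho^2)$ with probability at least $0.99$. We stop with an arbitrary answer if this bound fails.

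For every variable $\xi$ and every ordered pair $(i,j)$ of distinct views containing it, create an arc $a_{\xi,i,j}$ with two new end nodes. Give each view $i$ a private sequence of nodes, entered by one arc from $s$ and left by one arc to $t$. The sequence has one step for each pair $(\xi,j)$ such that $j\ne i$ and both views contain $\xi$. By means of four private connecting arcs, this step can be made through $a_{\xi,i,j}$ or through $a_{\xi,j,i}$.

Each local assignment of view $i$ gives a line. It takes the first option if it sets $\xi=0$, and the second otherwise. Lines of the same view share their first arc. Lines of different views share an arc exactly when their assignments disagree. Hence the optimum is $\rho r$ if $\varphi$ is satisfiable. It is less than $r$ if $\varphi$ is unsatisfiable and the views are covering.

The instance has size polynomial in $M$, and $m=O(M\rho^2)=O(M^{1+2\eta})$. Since $\beta(1+2\eta)<\eta$, we have $m^\beta=o(\rho)$. The supposed algorithm therefore separates the two cases. By the choice of $\eta$, it does so in time $2^{O(n^{1-\gamma})}$ for some $\gamma>0$, a contradiction. $\square$

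Two questions remain open. Can the ratio $o(\sqrt m)$ be achieved in polynomial time at all? Does Theorem 2.1 (1) hold under deterministic SH for pools of size polynomial in $m$?
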